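# Sharp Error Probabilities for an Asynchronous Heat Scheme with Bounded Independent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When processing elements compute with delayed data, the error of a numerical scheme becomes random. Lee, Bhattacharya and Gupta bounded the probability that this error exceeds a tolerance by using its second moment. We prove a Gaussian-type bound for iterations with symmetric substochastic matrices, under bounded delays that are i.i.d. in time and independent within a fixed number of classes of rows. For the heat equation on a cube, its constants do not depend on the mesh.

We then take the one-dimensional heat scheme with $L$ cells and i.i.d. link delays that take both values 0 and 1 with positive probability. Started from the slowest mode, a run is more than $j$ iterations behind its mean at step $k$ with probability bounded above and below by expressions $\mathrm{const}\cdot\exp(-\mathrm{const}\cdot Lj^2/k)$, provided $L^2\le k\le cL^5$ and $j\le ck$. For every nonzero $C^2$ initial error and fixed tolerance, the error probability has a Gaussian limit profile as $L\to\infty$, whose variance we compute.

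## I. Introduction

Large simulations of partial differential equations divide the grid among many processing elements (PEs). If every PE waits for its neighbors at every step, communication can dominate the running time. Asynchronous finite-difference schemes [2] use the latest value received instead. Their output depends on the delays, so a user needs to know how likely it is that the error still exceeds a tolerance after $k$ steps.

Lee, Bhattacharya and Gupta [1] modeled the asynchronous heat scheme as a randomly switched linear system. They bounded this probability by Markov's inequality, with an unspecified prefactor and a rate taken from the most delayed mode. Other analyses of asynchronous iterations give convergence and rates for arbitrary delays [3], [4], or convergence in mean square [5]–[7]. The recent result of Carson and Ma [7] is of the second kind, and concerns random coordinate updates under a condition linking the step size to the largest delay. The average effect of delays on finite-difference schemes is known from truncation error analysis [2], [8]. General concentration inequalities for matrix products [9] need factors that are close to their means, whereas here the modes differ by order one. To our knowledge, the true size of the error probability has not been determined.

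The contributions of this paper are a) a *Gaussian-type error bound* for a class of schemes that includes the heat scheme on a cube of any dimension (Theorem 6.1); b) a *matching lower bound* (Theorem 6.2); and c) the *exact limit of the error probability* (Theorem 6.3). Parts b) and c) concern the one-dimensional scheme with i.i.d. link delays, under the conditions summarized in the abstract. There the probability falls from one to zero within order $\sqrt{k/L}$ iterations, while Markov's inequality for the squared error needs order $L^2$. For a lag proportional to $k$, the exponent improves by a factor of order $L^3$. No result of [1] is used in the proofs.

Several ideas come from other subjects. Backward walks and their collisions are standard for the random average process [10], and martingales controlled by overlaps are standard for directed polymers [11]. Our main step is a bound on the overlap that holds for *every* delay sequence (Proposition 4.1). Its potential function is in the spirit of the one used in [12] for two walks scheduled by an adversary.

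Section II states the assumptions, and Section III introduces the transposed switched system. Section IV proves the stability estimates, Section V treats the convergence rate, and Section VI treats the error probability. Section VII works out an example, and Section VIII concludes.

## II. Problem Formulation

*Notation:* We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. Inequalities between vectors or matrices are entrywise. The all-ones vector is $\mathbf 1$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change from line to line.

Discretize the heat equation on $[0,1]$ with $L\ge3$ cells and constant Dirichlet data. For $0<r\le1/2$, the asynchronous explicit scheme is
$$u_i(k)=(1-2r)u_i(k-1)+r\sum_{j=i\pm1}u_j\big(k-1-D_{ij}(k)\big).\tag{1}$$
The delays lie in $\{0,\dots,q-1\}$, where $q\ge2$ is the buffer length. The linear steady state solves (1) for all delays. Subtracting it gives a special case of
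$$x_i(k)=\sum_{j=1}^n a_{ij}\,x_j\big(k-1-D_{ij}(k)\big),\qquad k\ge1,\tag{2}$$
with $n=L-1$ and $D_{ii}=0$. The history $x(1-q),\dots,x(0)$ is deterministic and not identically zero. We study (2) under two assumptions.

**(A1)** The matrix $A=(a_{ij})$ is symmetric, nonnegative and irreducible, and $A\mathbf 1\le\mathbf 1$. Its Perron root is $1-\lambda$, with $0<\lambda\le1/2$.

**(A2)** The arrays $D(k)$ are i.i.d. in $k$. The rows can be divided into $\chi$ classes such that the rows of $D(k)$ within each class are independent.

The value $\chi=2$ covers the model of [1], since different PEs are independent and each has at most two delayed rows. Different links may have different delay laws.

Let $\phi>0$ be the unit Perron vector of $A$, and set
$$H_t=e^{-t(I-A)},\qquad \tau=\frac1{4q^2\lambda},\qquad g=\max_i\,[(I-A)^{-1}]_{ii}.$$
Fix $K\ge1$ such that
$$n\|\phi\|_\infty^2\le K,\qquad H_\tau\le K\phi\phi^\top,\qquad H_t\ge K^{-1}\phi\phi^\top\ \text{ for some }t>0.\tag{3}$$
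Such a $K$ always exists. **Unless stated otherwise, constants depend only on $q,\chi,K$.** The next lemma shows that they are independent of the mesh for the heat equation.

**Lemma 2.1.** Consider the explicit Dirichlet heat scheme on $\{1,\dots,L-1\}^d$ with $0<r\le1/(2d)$. Then (A1) holds, and $K$ can be chosen to depend only on $q$ and $d$. Moreover, $rg$ is $O(L)$ for $d=1$, $O(\log L)$ for $d=2$, and $O(1)$ for $d\ge3$.

*Proof.* For $d=1$, the eigenpairs of $I-A$ are
$$\lambda_m=4r\sin^2(\theta_m/2),\qquad \phi_m(i)=\sqrt{2/L}\,\sin(i\theta_m),\qquad \theta_m=m\pi/L.$$
Since $|\phi_m|\le m\phi_1$ and $\lambda_m\ge4rm^2/L^2\ge4m^2\lambda_1/\pi^2$,
$$\left|\frac{e^{\lambda_1t}H_t(i,j)}{\phi_1(i)\phi_1(j)}-1\right|\le\sum_{m\ge2}m^2e^{-\lambda_1t(4m^2/\pi^2-1)}.$$
The right side is finite for $\lambda_1t>0$ and tends to zero as $\lambda_1t\to\infty$. In dimension $d$, both $H_t$ and $\phi$ are tensor powers, and $\lambda=d\lambda_1\le1/2$. This proves (A1) and (3). Finally, the eigenfunction expansion gives
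$$g\le\Big(\frac2L\Big)^d\sum_{m\in\{1,\dots,L-1\}^d}\frac{L^2}{4r\|m\|^2}.\qquad\blacksquare$$

For the sharpness results we use the following case, which has one grid point per PE as in the simulations of [1].

**Model H** is scheme (1) in which all $D_{i,i\pm1}(k)$ are independent copies of a variable $D$ with $\Pr(D=0)>0$ and $\Pr(D=1)>0$. The number $r$ and the law of $D$ are fixed, and constants in this model may depend on them. We put $b=1+2r\,\mathbb ED$.

## III. A Switched System Approach

As in [1], stack $x(k),\dots,x(k-q+1)$ into the error vector $e(k)$. Then $e(k)=W_ke(k-1)$, where the $W_k$ are i.i.d. nonnegative matrices. The quantity of interest is $\Pr(\|e(k)\|^2>\epsilon)$.

Write $\bar e=\mathbb Ee$ and $\bar x=\mathbb Ex$. By independence in time, $\bar x$ solves the *mean recursion*
$$y_i(s)=\sum_{j,u}a_{ij}\Pr(D_{ij}=u)\,y_j(s-1-u),\qquad s\ge1.\tag{4}$$
Thus $\bar e$ can be computed without listing the modes. The random solution $x$ solves (4) with the added forcing $\mathcal Nx$, where
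$$(\mathcal Ny)_i(s)=\sum_{j,u}a_{ij}\big(1_{\{D_{ij}(s)=u\}}-\Pr(D_{ij}=u)\big)\,y_j(s-1-u).$$

We describe the transposed system as a movement of mass. Fix $k\ge1$ and a nonzero vector $\mu\ge0$, and place mass $\mu_i$ at each space-time point $(i,k)$. Empty the time levels $s=k,k-1,\dots,1-q$ in this order. To empty level $s$, send the fraction $a_{ij}$ of the mass at $(i,s)$ to $(j,s-1-D_{ij}(s))$ and discard any remainder. For $s\le0$, use zero delays.

Let $w_s$ be the mass distribution just before level $s$ is emptied, and let $w_{-q}$ be the final distribution. Put
$$G_s=w_s(\cdot,s),\qquad \nu_s=\sum_tw_s(\cdot,t),\qquad \langle w_s,y\rangle=\sum_{j,t}w_s(j,t)\,y_j(t).$$
For $0\le s\le k$, the array $w_s$ is measurable with respect to $\mathcal F_s=\sigma(D(s+1),\dots,D(k))$.

**Lemma 3.1.** For $1-q\le s\le k$, the array $w_s$ is supported on the levels in $I_s=[\max(s-q+1,1-q),\,s]$, and
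$$\nu_{s-1}=\nu_s-(I-A)G_s,\qquad 0\le G_s\le\nu_s\le\sum_{t\in I_s}G_t.\tag{5}$$
Also $\mu^\top x(k)=\langle w_0,x\rangle$. If $y$ solves (4), then
$$\langle w_{s-1},y\rangle-\langle w_s,y\rangle=G_s^\top(\mathcal Ny)(s),\qquad1\le s\le k.\tag{6}$$

*Proof.* The support and (5) follow from the construction, because $A$ is symmetric and the mass on a level can only grow before that level is emptied. For any array $y$, the left side of (6) equals
$$\sum_iG_s(i)\Big[\sum_ja_{ij}\,y_j(s-1-D_{ij}(s))-y_i(s)\Big].$$
The bracket vanishes for $y=x$. It equals $(\mathcal Ny)_i(s)$ when $y$ solves (4). ∎

## IV. Stability

We first identify the slowest solution of the mean recursion.

**Lemma 4.1.** There are a unique $\rho=e^{-\gamma}\in(0,1)$ and a unique $h>0$ with $\phi^\top h=1$ such that $\rho^th$ solves (4). They satisfy
$$\rho^q\le1-\lambda\le\rho,\qquad K^{-1}\phi\le h\le2K\phi.$$
In particular, $\rho\ge1/2$ and $\lambda/q\le\gamma\le2\lambda$.

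*Proof.* For $0<z\le1$, the Perron root of $(a_{ij}\mathbb Ez^{-1-D_{ij}})$ is continuous and strictly decreasing in $z$. It lies between $(1-\lambda)/z$ and $(1-\lambda)/z^q$. Let $\rho$ be the point at which it equals one, and let $h$ be the Perron vector there.

Then $\rho^qh\le Ah\le h$ and $1-\rho^q\le q\lambda$. Hence $e^{-q\lambda t}h\le H_th\le h$, and (3) gives the bounds on $h$. ∎

For a solution $y$ of (4), measure the size of its initial time differences by
$$B(y)=\frac{\sqrt n}{\lambda}\max_{1-q\le t\le0}\|y(t+1)-y(t)\|_\infty.$$
Lemma 4.1 gives $B(\rho^th)\le C$.

**Lemma 4.2.** Let $k_0=q\lceil2\tau\rceil$, so that $\rho^{-k_0}\le C$. Suppose that $y$ solves (2) or (4), with history bounded by one in absolute value. Then $|y(t)|\le\mathbf 1$ for all $t$, and
$$|y(t)|\le C\sqrt n\,\rho^th\qquad\text{for }k_0-q<t\le k_0.\tag{7}$$
Moreover, every solution $y$ of (4) satisfies
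$$\|(\mathcal Ny)(s)\|_\infty\le CB(y)\lambda\rho^s/\sqrt n.\tag{8}$$

*Proof.* The vectors $A^l\mathbf 1$ are nonincreasing in $l$. Induction gives $|y(t)|\le A^l\mathbf 1$ for $t>(l-1)q$. Take $l=\lceil2\tau\rceil$. A Poisson variable of mean $\tau$ is at most $l$ with probability at least $1/2$. Therefore
$$A^l\mathbf 1\le2H_\tau\mathbf 1\le2K\sqrt n\,\phi\le2K^2\sqrt n\,h,$$
which proves (7).

For the mean recursion, comparison with $\rho^th$ extends (7) to all later times. Hence $\|y(t)\|_\infty\le C\rho^t$ for all $t$. Apply this estimate, after scaling, to the differences $y(t+1)-y(t)$, which also solve (4). Each entry of $(\mathcal Ny)(s)$ is bounded by the largest oscillation of a coordinate of $y$ on $[s-q,s-1]$, so (8) follows. ∎

By (5), the total mass $\nu_s$ performs a partial relaxation in which no delay appears explicitly. This gives a Lyapunov function common to all modes of the transposed system. Define
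$$E_s=\nu_s^\top(I-A)^{-1}\nu_s,\qquad m_s=\phi^\top\nu_s,\qquad R_s=\frac{E_s}{m_s^2},\qquad J_s=\frac{\|G_s\|^2}{m_s^2}.$$

**Proposition 4.1.** For every delay sequence, $E_{s-1}\le E_s-\|G_s\|^2$, and
$$\sum_{s=1-q}^kJ_s\le2R_k+4K(k+q).\tag{9}$$

*Proof.* By (5) and nonnegativity,
$$E_s-E_{s-1}=2\nu_s^\top G_s-\|G_s\|^2+G_s^\top AG_s\ge\|G_s\|^2.$$
Also $m_{s-1}=m_s-\lambda\phi^\top G_s$ lies in $[(1-\lambda)m_s,m_s]$. Thus $J_s\le R_s-(1-2\lambda)R_{s-1}$. Writing $J$ for the left side of (9), we obtain
$$J\le R_k+2\lambda\sum_{s=1-q}^{k-1}R_s.\tag{10}$$

Next, split the inverse as
$$(I-A)^{-1}=\int_0^\tau H_t\,dt+(I-A)^{-1}H_\tau.$$
The first term has operator norm at most $\tau$. By (3), the second is entrywise at most $K\phi\phi^\top/\lambda$. Hence $E_s\le\tau\|\nu_s\|^2+Km_s^2/\lambda$.

Using (5), Cauchy–Schwarz, and $m_t\le m_s$ for $t\le s$, we get
$$R_s\le\tau q\sum_{t\in I_s}J_t+K/\lambda.$$
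Substitution in (10) gives $J\le R_k+2\lambda\tau q^2J+2K(k+q)$. Since $2\lambda\tau q^2=1/2$, this is (9). ∎

## V. Convergence Rate

We now use the randomness of the delays. If $y$ is a deterministic solution of (4) and $G$ is an $\mathcal F_s$-measurable vector, then
$$\mathbb E\big[e^{G^\top(\mathcal Ny)(s)}\mid\mathcal F_s\big]\le\exp\big(CB(y)^2\lambda^2\rho^{2s}\|G\|^2/n\big).\tag{11}$$
To see this, separate the $\chi$ classes by Hölder's inequality, as in [13]. Within a class, the entries of $(\mathcal Ny)(s)$ are independent, centered, independent of $\mathcal F_s$, and bounded by (8). Hoeffding's lemma gives (11).

Let $Z_s$ be the pairing of $w_s$ with the array $\rho^th$. By (6), $Z_k,Z_{k-1},\dots,Z_0$ is a positive martingale, and $Z_k=\rho^k\mu^\top h$ is deterministic. Lemma 4.1 gives
$$Z_s\ge K^{-1}\rho^sm_s.\tag{12}$$

**Lemma 5.1.** Put $v(\mu)=\lambda^2(R_k+k)/n$. For every $p>0$,
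$$\mathbb E(Z_0/Z_k)^p\le e^{Cp^2v(\mu)},\qquad \mathbb E\log(Z_0/Z_k)\ge-Cv(\mu).$$

*Proof.* Write $Z_{s-1}/Z_s=1+Y_s$. By (6), (11) and (12),
$$\mathbb E[e^{\theta Y_s}\mid\mathcal F_s]\le\exp(C\theta^2\lambda^2J_s/n)\qquad(\theta\in\mathbb R).$$
By Proposition 4.1, $\lambda^2\sum_sJ_s/n\le Cv(\mu)$ for every realization. The exponential supermartingale therefore gives $\mathbb E\exp(p\sum_sY_s)\le e^{Cp^2v(\mu)}$. The first claim follows from $1+Y_s\le e^{Y_s}$.

The inequality $Ah\ge\rho^qh$ gives $1+Y_s\ge\rho^{q-1}\ge2^{1-q}$. Hence $\log(1+Y_s)\ge Y_s-CY_s^2$. The displayed bound also implies $\mathbb E[Y_s^2\mid\mathcal F_s]\le C\lambda^2J_s/n$. Summing over $s$ proves the second claim. ∎

Let $P_k=W_k\cdots W_1$. For $p\ge1$, define the moment rate $\rho_p=\lim_k(\mathbb E\|P_k\|^p)^{1/(pk)}$. By the Furstenberg–Kesten theorem [14], $\|P_k\|^{1/k}$ converges almost surely to the constant $\rho_0$ given by $\log\rho_0=\lim_k k^{-1}\mathbb E\log\|P_k\|$.

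**Theorem 5.1.** Under (A1) and (A2), for every $p\ge1$,
$$\rho\,e^{-C\lambda^2/n}\le\rho_0\le\rho\le\rho_p\le\rho\,e^{Cp\lambda^2/n}.$$

*Proof.* Take the history $x(t)=\rho^th$ and $\mu=\phi$. Then $Z_0=\phi^\top x(k)$, $Z_k=\rho^k$ and $R_k=1/\lambda$. Since $P_k\ge0$, its norm is comparable to $\sum_{t=k-q+1}^k\phi^\top x(t)$, with factors independent of $k$. Thus $\rho_1=\rho$. Jensen's inequality gives the inner bounds, and Lemma 5.1 gives the outer ones. ∎

**Remark 5.1.** In Model H we have $h=\phi$ and
$$\rho=1-2r+2r\cos(\pi/L)\,\mathbb E\rho^{-D},\qquad \gamma=\frac{\pi^2r}{bL^2}+O(L^{-4}).\tag{13}$$
This scalar equation determines the almost sure rate and each fixed moment rate to within $O(L^{-5})$. The leading term depends on the mean delay, whereas the rate in [1, Sec. V] is based on the largest delay.

## VI. Error Analysis

### A. An upper bound

We need the following consequence of the mixture method of de la Peña, Klass and Lai [15].

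**Lemma 6.1.** Suppose that $V>0$ is bounded and $\mathbb Ee^{\theta S-\theta^2V/2}\le1$ for all real $\theta$. Then $\|S\|_{L^p}\le C\sqrt p\,\|\sqrt V\|_{L^{2p}}$ for $p\ge1$, with an absolute constant $C$.

*Proof.* Put $u=\mathbb EV$. Integrating $\theta$ against the normal law $N(0,1/u)$ gives
$$\mathbb E\Big[\sqrt{u/(u+V)}\;e^{S^2/(2(u+V))}\Big]\le1.$$
By Cauchy–Schwarz, $\mathbb Ee^{S^2/(4(u+V))}\le2^{1/4}$. Hence $\|S/\sqrt{u+V}\|_{L^{2p}}\le C\sqrt p$, and Hölder's inequality completes the proof. ∎

**Theorem 6.1.** Assume (A1) and (A2). Let $k\ge1$ and $\epsilon>0$, and put
$$v_k=\lambda^2(g+k/n),\qquad B=B(\bar x).$$

(a) For every $p\ge2$,
$$\|e(k)-\bar e(k)\|_{L^p}\le CB\rho^k\sqrt{pv_k}\;e^{Cpv_k}.$$

(b) For every $t>0$,
$$\Pr\big(\|e(k)-\bar e(k)\|\ge(e^t-1)B\rho^k\big)\le\exp\big(1+Cv_k-ct^2/v_k\big).$$

(c) There is a constant $C_0$ such that, whenever $k\ge k^+:=\gamma^{-1}\log\big(C_0\sqrt{n/\epsilon}\,\|e(0)\|_\infty\big)$,
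$$\Pr\big(\|e(k)\|^2>\epsilon\big)\le\exp\Big(1+Cv_k-c\,\frac{(k-k^+)^2}{g+k/n}\Big).$$

*Proof.* Note that $B>0$. Otherwise $\bar x$ would be constant in time, and hence zero.

(a) Fix $i$ and take $\mu=\delta_i+\phi/\sqrt n$, where $\delta_i$ is the coordinate vector. Considering the trace of $(I-A)^{-1}$ shows that $g\ge1/(n\lambda)$. Therefore
$$E_k\le2g+\frac2{n\lambda}\le4g,\qquad m_k\ge n^{-1/2},\qquad v(\mu)\le4v_k,\qquad Z_k\le\frac{C\rho^k}{\sqrt n}.$$
Let $G'_s$ be the masses produced by $\delta_i$ alone, so that $0\le G_s'\le G_s$. Since $x$ and $\bar x$ have the same history, Lemma 3.1 gives
$$S_i:=x_i(k)-\bar x_i(k)=\sum_{s=1}^k{G_s'}^\top(\mathcal N\bar x)(s).$$
By (11), Lemma 6.1 applies to $S_i$ with
$$V=\frac{CB^2\lambda^2}n\sum_{s=1}^k\rho^{2s}\|G_s\|^2\le CB^2v_k\max_{0\le s\le k}Z_s^2.$$
The last inequality uses (9) and (12). Doob's inequality and Lemma 5.1 give
$$\big\|\max_sZ_s\big\|_{L^{2p}}\le Cn^{-1/2}\rho^ke^{Cpv_k}.$$
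Hence $\|S_i\|_{L^p}\le CB\rho^k\sqrt{pv_k/n}\,e^{Cpv_k}$. By Minkowski's inequality, $\|x(k)-\bar x(k)\|_{L^p}^2\le\sum_i\|S_i\|_{L^p}^2$. Adding the bounds for the $q$ blocks of $e(k)$ proves (a).

(b) Put $Q=\|e(k)-\bar e(k)\|/(B\rho^k)$, and let $C_1$ be the constant in (a). Choose $c_1>0$ so small that $u=c_1\min(t,t^2)$ satisfies
$$C_1\sqrt u\,e^{C_1u}\le(e^t-1)\,e^{-\max(1,t)/2}\qquad\text{for all }t>0.$$
If $p=u/v_k\ge2$, then Markov's inequality for $Q^p$ gives $\Pr(Q\ge e^t-1)\le e^{-c_1t^2/(2v_k)}$. If $p<2$, then $c_1t^2/(2v_k)\le1+2v_k/c_1$, and the claimed bound is trivial.

(c) By scaling, assume $\|e(0)\|_\infty=1$. For $k\le k_0$, Lemma 4.2 gives
$$\|e(k)\|\le\sqrt{qn}\le C_0\sqrt n\,\rho^k\le\sqrt\epsilon.$$
For $k>k_0$, let $x'$ solve (2) with history $\rho^th$ and delays $D(k_0+\cdot)$. By (7) and positivity, $|x(t)|\le C\sqrt n\,\rho^{k_0}x'(t-k_0)$ for $t>k_0-q$. Thus
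$$\|e(k)\|\le C_0\sqrt n\,\rho^k(1+Q'),$$
where $Q'$ is the variable $Q$ for $x'$ at time $k-k_0$. Apply (b) with $t=\gamma(k-k^+)$, using $v_{k-k_0}\le v_k$ and $\gamma\ge\lambda/q$. ∎

**Remark 6.1.** Part (c) needs no smoothness of the history. For scheme (1) with fixed $r$ and $k\ge L^2$, the quantity $v_k$ is of order $k/L^5$. So for $L^2\le k\le L^5$, part (c) reads
$$\Pr(\|e(k)\|^2>\epsilon)\le Ce^{-cL(k-k^+)^2/k}.$$
If every buffer initially holds the samples of one $C^2$ function vanishing at the boundary, then $B=O(\sqrt L)$, which is the order of $\|e(0)\|$.

### B. A matching lower bound

The next theorem shows that this exponent has the correct order.

**Theorem 6.2.** In Model H, take the history $x(t)=\rho^t\phi$. There is $c_0>0$ such that, for all sufficiently large $L$ and all integers $L^2\le k\le c_0L^5$ and $0\le j\le c_0k$,
$$c\,e^{-CLj^2/k}\le\Pr\big(\|e(k)\|>\|\bar e(k-j)\|\big)\le C\,e^{-cLj^2/k}.$$

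*Proof.* Here $\|\bar e(k-j)\|=e^{\gamma j}\|\bar e(k)\|$ and $B\rho^k\le C\|\bar e(k)\|$. For $0<\alpha\le1$, concavity gives $\log(1+\alpha(e^{\gamma j}-1))\ge\alpha\gamma j$. So Theorem 6.1(b) proves the upper bound.

For the lower bound, change the law of $D$ by moving probability $\delta\le\Pr(D=0)/2$ from the value 0 to the value 1. Denote the new probability measure by $\Pr'$, and the new rate by $\rho'=e^{-\gamma'}$. The function
$$u\mapsto e^{-u}-(1-2r)-2r\cos(\pi/L)\,\mathbb E'e^{uD}$$
is decreasing, has bounded derivative on $[0,\log2]$, and vanishes at $\gamma'$. By (13), its value at $\gamma$ is at most $-r\delta\gamma$. Hence $\gamma-\gamma'\ge c\delta\gamma$.

The solution $x$ dominates the solution with history $(\rho')^t\phi$. Apply Theorem 6.1(a) to the latter under $\Pr'$. For small $c_0$, it follows that with $\Pr'$-probability at least $1/2$,
$$\|e(k)\|\ge\|\bar e(k)\|\exp\big(c\delta\gamma(k-q)-C\gamma\sqrt{k/L}\big).$$
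Take $\delta=C_2\big(j/k+(Lk)^{-1/2}\big)$ with $C_2$ large. This choice is admissible when $c_0$ is small and $L$ is large. The event $\mathcal E$ in the theorem then has $\Pr'(\mathcal E)\ge1/2$.

The event depends on at most $2Lk$ independent delays. The likelihood ratio of each has second moment at most $1+C\delta^2$. By Cauchy–Schwarz,
$$1/4\le\Pr(\mathcal E)\,(1+C\delta^2)^{2Lk},$$
which is the lower bound. ∎

**Remark 6.2.** Markov's inequality for $\|e(k)\|^2$, the method of [1, Sec. VI], cannot bound this probability by less than $\rho^{2j}=e^{-O(j/L^2)}$, even if the second moment is known exactly. When $j$ is a small fixed fraction of $k$, that exponent has order $k/L^2$, while the true exponent has order $kL$.

### C. The limit of the error probability

We remain in Model H. On the sine mode of frequency $\theta$, the mean recursion is
$$y(t+1)=(1-2r)y(t)+2r\cos\theta\;\mathbb E\,y(t-D).\tag{14}$$
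Let $p_\theta$ be its solution with $p_\theta(0)=1$ and $p_\theta(t)=0$ for $t<0$. Define
$$\kappa=\frac{2r^2}\pi\int_0^\pi\sum_{t\ge0}\operatorname{Var}p_\theta(t-D)\,d\theta,\qquad \sigma^2=\frac{3r^2\operatorname{Var}D}{b^2(1-\kappa)}.\tag{15}$$
The factor $1/(1-\kappa)$ accounts for delays acting on fluctuations created by earlier delays.

**Lemma 6.2.** (a) For every $\theta$, $\sum_{t\ge0}\operatorname{Var}p_\theta(t-D)\le1/(2r)$. In particular, $\kappa\le r\le1/2$.

(b) There are $\theta_0>0$ and $\beta\in(0,1)$ such that, uniformly in $\theta\in[0,\pi]$, every solution of (14) with history bounded by one has the form
$$y(t)=\alpha\,\rho(\theta)^t+O(\beta^t),\qquad|\alpha|\le C.$$
The first term is omitted for $\theta>\theta_0$. On $[0,\theta_0]$, the function $-\log\rho(\theta)=r\theta^2/b+O(\theta^4)$ has derivative at least $c$ with respect to $\theta^2$. For $y=p_\theta$, the coefficient is $\alpha=1/b+O(\theta^2)$.

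*Proof.* (a) By convexity,
$$p_\theta(t+1)^2\le(1-2r)p_\theta(t)^2+2r\,\mathbb E\,p_\theta(t-D)^2-2r\operatorname{Var}p_\theta(t-D).$$
Sum over $0\le t\le t_1$, cancel the common terms, and let $t_1\to\infty$.

(b) The nonzero eigenvalues of the companion matrix of (14) are zeros of
$$F_\theta(z)=z-(1-2r)-2r\cos\theta\;\mathbb Ez^{-D}.$$
A zero with $|z|\ge1$ must satisfy $|\mathbb Ez^{-D}|=1$. Since $D$ takes both values 0 and 1, this forces $z=1$, and then $\theta=0$. This zero is simple, because $F_0'(1)=b$.

For small $\theta$, it continues to a real eigenvalue $\rho(\theta)$. This eigenvalue and its spectral projection are analytic in $\theta^2$, and implicit differentiation gives the stated expansion. By compactness, all remaining eigenvalues lie strictly inside one circle $|z|=\beta<1$. Integrating the resolvent over that circle gives the uniform remainder.

Finally, $\sum_tp_\theta(t)z^{-t}=z/F_\theta(z)$. So for $p_\theta$ we have $\alpha=1/F_\theta'(\rho(\theta))=1/b+O(\theta^2)$. ∎

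**Theorem 6.3.** In Model H, let $x_i(t)=f(i/L)$ for $1-q\le t\le0$, where $f\in C^2[0,1]$ is fixed and nonzero, and $f(0)=f(1)=0$. Let $M$ be the smallest positive integer with $\int_0^1f(y)\sin(M\pi y)\,dy\ne0$. Let $\epsilon=\epsilon_L=o(L)$ satisfy one of the conditions

- $\epsilon\ge L^{-1/2}$, which includes every fixed tolerance;
- $M=1$ and $\log(L/\epsilon)=o(L^3)$.

Put $k_\epsilon=\min\{k\ge0:\|\bar e(k)\|^2\le\epsilon\}$. Then, for every $\omega\in\mathbb R$,
$$\lim_{L\to\infty}\Pr\Big(\big\|e\big(k_\epsilon+\lfloor\omega\sqrt{k_\epsilon/L}\rfloor\big)\big\|^2>\epsilon\Big)=1-\Phi(\omega/\sigma).$$
The constant $\sigma$ is given by (15) and does not depend on $f$.

*Proof.* In this proof, constants may also depend on $f$, and $L$ is large.

*Step 1: the mean trajectory.* Put $f_m=\phi_m^\top x(0)$ and $\rho_*=\rho(\theta_M)=e^{-\gamma_*}$. Note that $\rho=\rho(\theta_1)$. By the trapezoidal rule, $f_M^2$ has order $L$, and $|f_m|\le CL^{-2}|f_M|$ for $m<M$. Since $f\in C^2$,
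$$\sum_mf_m^2\le Cf_M^2,\qquad \sum_m\lambda_m^2f_m^2=\|(I-A)x(0)\|^2\le C\gamma_*^2f_M^2.$$
Define
$$k_*=\frac{\log(qf_M^2/\epsilon)}{2\gamma_*},\qquad \Theta=(\rho/\rho_*)^{k_*+L^2}.$$
The assumptions on $\epsilon$ imply
$$k_*/L^2\to\infty,\qquad \Theta^4k_*/L^5\to0.\tag{16}$$
Indeed, $\Theta=1$ if $M=1$. Otherwise $\gamma/\gamma_*\to M^{-2}$, so $\Theta^2\le C(L^{3/2})^{1-1/(2M^2)}$, while $k_*=O(L^2\log L)$. In either case $\Theta^2=o(L^{3/2})$.

Write $p_m=p_{\theta_m}$, and let $y_m$ solve (14) at $\theta_m$ with constant history one. Then
$$\bar x(t)=\sum_mf_my_m(t)\phi_m,\qquad \Delta(t):=\bar x(t+1)-\bar x(t)=-\sum_m\lambda_mf_mp_m(t)\phi_m.$$
Comparison gives $\rho_*^{t+q}\le y_M(t)\le\rho_*^t$. After increasing $\beta<1$, Lemma 6.2 gives, for $0\le t\le k_*+L^2$,
$$\rho_*^{-t}p_M(t)=\frac1b+O(L^{-2}+\beta^t),\qquad
\rho_*^{-t}\big(|p_m(t)|+|y_m(t)|\big)\le\begin{cases}C\Theta,&m<M,\\ Ce^{-c\theta_m^2t},&m>M.\end{cases}\tag{17}$$
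Consequently, for $1-q\le t\le k_*+L^2$,
$$\Big\|\frac{\bar x(t)}{f_M\rho_*^t}-\phi_M\Big\|+\Big\|\frac{\Delta(t)}{\gamma_*f_M\rho_*^t}+\phi_M\Big\|\le C\big(\Theta L^{-2}+e^{-ct/L^2}\big).\tag{18}$$

The lower bound on $y_M$ gives $k_\epsilon\ge k_*-q$, and (18) gives $k_\epsilon\le k_*+o(L^2)$. Also by (18), the increments of $\log\|\bar e(t)\|$ equal $-\gamma_*(1+o(1))$, uniformly for $|t-k_*|\le L^2$.

Set $k=k_\epsilon+\lfloor\omega\sqrt{k_\epsilon/L}\rfloor$. By (16), $k=k_*+o(L^2)$. With $s_L=\gamma_*\sqrt{k/L}$, we conclude that
$$s_L\to0,\qquad s_L^{-1}\log\frac{\sqrt\epsilon}{\|\bar e(k)\|}\to\omega.\tag{19}$$

*Step 2: an equation for the noise.* On the rectangle $\Omega=\{1,\dots,L-1\}\times\{1,\dots,k\}$, define
$$\eta(i,s)=\frac{(\mathcal Nx)_i(s)}{f_M\gamma_*\rho_*^s\sqrt{2/L}}.$$
Define $\xi$ in the same way with $\bar x$ in place of $x$. The fundamental solution of (4) is $\Gamma(t)=\sum_mp_m(t)\phi_m\phi_m^\top$, so
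$$x(t)-\bar x(t)=\sum_{s=1}^t\Gamma(t-s)(\mathcal Nx)(s).\tag{20}$$
Applying $\mathcal N$ gives $\eta=\xi+T\eta$, where
$$(Ty)(i,s)=r\sum_{u=1}^{s-1}\rho_*^{-u}\sum_{i'}\sum_{j=i\pm1}\big[\Gamma_{ji'}(u-1-D_{ij}(s))-\mathbb E\Gamma_{ji'}(u-1-D)\big]\,y(i',s-u).$$
Here $\Gamma_{ji'}=0$ for $j\in\{0,L\}$.

Extend the i.i.d. delays to all of $\mathbb Z^2$. Consider square-integrable random fields $y$ on $\Omega$ with two properties: $y(i,s)$ depends only on $D_{i,i\pm1}(s)$ and on the delays before time $s$, and its conditional mean given the latter delays is zero. Distinct entries of such a field are orthogonal. Give this space the norm
$$\|y\|_\Omega^2=\frac1{Lk}\sum_{z\in\Omega}\mathbb E\,y(z)^2.$$
The space contains $\xi$ and $\eta$, and $T$ maps it into itself.

Let $T^U$ be the part of $T$ with lags $u\in U$. The coefficients of $T$ at time $s$ are independent of the earlier entries of $y$. Orthogonality, independence of the two links, and Parseval's identity in $j$ give
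$$\|T^U\|^2\le2r^2\max_{i'}\sum_{u\in U}\rho_*^{-2u}\sum_m\phi_m(i')^2\operatorname{Var}p_m(u-1-D).\tag{21}$$
For $q\le t\le k$, Lemma 6.2(b) and $1-\rho(\theta)=O(\theta^2)$ give
$$\frac{\rho_*^{-2t}}L\sum_m\operatorname{Var}p_m(t-D)\le\frac{C\Theta^2}{L^5}+\frac CL\sum_{m>M}\theta_m^4e^{-c\theta_m^2t}+C\beta^t\le C\Big(\frac{\Theta^2}{L^5}+t^{-5/2}\Big).$$
Let $T_R$ be the part with $u\le R$, where $R\ge q$. Using Lemma 6.2(a) and the last display in (21), we obtain
$$\|T_R\|^2\le r\rho_*^{-2R},\qquad \|T-T_R\|^2\le C\big(R^{-3/2}+\Theta^2k/L^5\big).\tag{22}$$
For large $R$ and then large $L$, both $T$ and $T_R$ therefore have norm at most $3/4$.

*Step 3: approximation by a field of finite range.* Put
$$\psi_i=\sin(i\theta_M),\qquad \zeta(i,s)=r\sum_{j=i\pm1}\big(D_{ij}(s)-\mathbb ED\big).$$
In the definition of $\xi$, write $\bar x(s-1-u)=\bar x(s-1)-\sum_{l=1}^u\Delta(s-1-l)$. Then (18) and $|\psi_{i\pm1}-\psi_i|\le C/L$ give
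$$\|\xi-\psi\zeta\|_\Omega^2\le C\big(\Theta^2L^{-4}+L^{-2}+L^2/k\big)\to0.\tag{23}$$

Let $\widetilde T_R$ be the analogue of $T_R$ on $\mathbb Z^2$. It has lags $1\le u\le R$, the number $\rho_*$ is replaced by one, and $\Gamma_{ji'}(t)$ is replaced by the whole-line kernel
$$\frac1\pi\int_0^\pi p_\theta(t)\cos((j-i')\theta)\,d\theta.$$
This kernel vanishes for $|j-i'|>t$. Hence $\zeta_R=\sum_{l=0}^{R-1}\widetilde T_R^{\,l}\zeta$ is bounded and stationary, and each of its entries depends only on delays within distance $R^2$ in each coordinate.

At distance more than $2R^2$ from the sides and the bottom of $\Omega$, finite propagation shows that the two kernels agree on all relevant arguments. At those points,
$$\sum_{l<R}T_R^l(\psi\zeta)=\psi\zeta_R+O_R(1/L).$$
The remaining points form a vanishing fraction of $\Omega$, and both fields are $O_R(1)$ there. Since $\eta=\sum_{l\ge0}T^l\xi$, estimates (22) and (23) imply
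$$\lim_{R\to\infty}\limsup_{L\to\infty}\|\eta-\psi\zeta_R\|_\Omega=0.\tag{24}$$

Let $\kappa_R$ be defined as $\kappa$, with the sum restricted to $t<R$. By orthogonality and Parseval's identity, each application of $\widetilde T_R$ multiplies the variance by $\kappa_R$. The terms with different $l$ are orthogonal, because they are sums of products of centered factors attached to $l+1$ distinct points. Thus
$$\mathbb E\zeta_R(z)^2=2r^2\operatorname{Var}D\sum_{l<R}\kappa_R^l\ \longrightarrow\ \frac{2r^2\operatorname{Var}D}{1-\kappa}\qquad(R\to\infty).\tag{25}$$

*Step 4: the normal limit.* Let $\Lambda=\bar e(k)^\top(e(k)-\bar e(k))/\|\bar e(k)\|^2$. By (20),
$$\frac\Lambda{s_L}=\frac2{\sqrt{Lk}}\sum_{z\in\Omega}\ell(z)\eta(z),\qquad
\ell(i,s)=\frac{f_M\rho_*^s}{\|\bar e(k)\|^2}\sum_{t=k-q+1}^k\sum_mf_my_m(t)\,p_m(t-s)\sin(i\theta_m).$$
By (17), the modes $m<M$ contribute $O(\Theta^2L^{-2})=o(1)$ to $\ell$. The modes $m>M$ contribute $O(\sum_{m>M}e^{-c\theta_m^2k})=o(1)$. Hence, uniformly on $\Omega$,
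$$\ell(i,s)=\psi_i/b+o(1)+O(\beta^{k-s}).$$
By orthogonality and (24), the $L^2$ distance between $\Lambda/s_L$ and
$$\frac2{b\sqrt{Lk}}\sum_{(i,s)\in\Omega}\psi_i^2\,\zeta_R(i,s)\tag{26}$$
tends to zero when first $L\to\infty$ and then $R\to\infty$. Since $L^{-1}\sum_i\psi_i^4\to3/8$, the variance of (26) tends to $3\,\mathbb E\zeta_R(z)^2/(2b^2)$.

We use the following case of Janson's central limit theorem [16]: a standardized sum of uniformly bounded variables is asymptotically normal if their dependency graph has bounded degree and the variance is at least a fixed positive multiple of the number of terms. It applies to (26) for each fixed $R$. By (25), $\Lambda/s_L$ converges in law to $N(0,\sigma^2)$.

Finally,
$$\frac{\|e(k)\|^2}{\|\bar e(k)\|^2}=1+2\Lambda+\frac{\|e(k)-\bar e(k)\|^2}{\|\bar e(k)\|^2}.$$
Since $B\le C|f_M|$, Theorem 6.1(a) bounds the expectation of the last term by $C\Theta^2k/L^5$. This is $o(s_L)$ by (16). Therefore $s_L^{-1}\log(\|e(k)\|/\|\bar e(k)\|)$ converges in law to $N(0,\sigma^2)$. Together with (19), this proves the theorem. ∎

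The location $k_\epsilon$ requires one run of the deterministic recursion (4). The width requires only the scalar recursion (14).

## VII. Example

We take the parameters of [1], namely $r=1/2$, $q=3$, initial temperature $\cos^2(3\pi y/2)$, and boundary values 1 and 0. For the delays we choose Model H with $D$ uniform on $\{0,1,2\}$. Then $b=2$ and $\operatorname{Var}D=2/3$.

The initial error is $f(y)=\tfrac12\cos3\pi y+y-\tfrac12$. Its integrals against $\sin\pi y$ and $\sin2\pi y$ are $0$ and $-9/(10\pi)$, so $M=2$.

To evaluate $\kappa$, fix $\theta\in(0,\pi]$, and put $a=\tfrac13\cos\theta$ and $S_j=\sum_tp_\theta(t)p_\theta(t+j)$. Recursion (14) gives
$$S_1=S_3=a(S_0+S_1+S_2),\qquad S_2=a(S_0+2S_1),\qquad S_0=1+a(S_1+S_2+S_3).$$
Hence $S_1=S_2=S_3$ and $S_0-S_1=1/(1+a)$. It follows that
$$\sum_t\operatorname{Var}p_\theta(t-D)=\frac23(S_0-S_1)=\frac2{3+\cos\theta},\qquad \kappa=\frac1{\sqrt8},\qquad \sigma^2=\frac1{8-\sqrt8}.$$

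For 100 grid points and $\epsilon=0.01$, the leading-order formulas place the transition near iteration 4200, with a standard deviation of about 3 iterations. By the same formulas, the second-moment Markov bound needs at least about 2300 further iterations to fall to $0.01$. These figures are evaluations of the asymptotic formulas, not simulation results.

## VIII. Conclusions

The transposed asynchronous iteration has a Lyapunov function that decreases along nonnegative solutions for every delay sequence. Under (A1) and (A2), this yields convergence rates and a Gaussian-type error bound without enumerating the modes. For the one-dimensional heat scheme in Model H, we showed that the exponent has the optimal order in the range of Theorem 6.2, and we found the limit of the error probability for $C^2$ initial errors. The upper bound also covers higher dimensions and several grid points per PE, but we have not proved that it is sharp in those cases.

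## References

[1] K. Lee, R. Bhattacharya, and V. Gupta, "A switched dynamical system framework for analysis of massively parallel asynchronous numerical algorithms," arXiv:1503.03952, 2015.

[2] D. A. Donzis and K. Aditya, "Asynchronous finite-difference schemes for partial differential equations," *J. Comput. Phys.*, vol. 274, 2014.

[3] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[4] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522, 2021.

[5] B. F. Beidas and G. P. Papavassilopoulos, "Convergence analysis of asynchronous linear iterations with stochastic delays," *Parallel Comput.*, vol. 19, 1993.

[6] H. Avron, A. Druinsky, and A. Gupta, "Revisiting asynchronous linear solvers: Provable convergence rate through randomization," *J. ACM*, vol. 62, 2015.

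[7] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis," arXiv:2609.15605, 2026.

[8] A. Mittal and S. Girimaji, "'Proxy-equation' paradigm: A novel strategy for massively-parallel asynchronous computations," arXiv:1611.04985, 2016.

[9] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," arXiv:2003.05437, 2020.

[10] M. Balázs, F. Rassoul-Agha, and T. Seppäläinen, "The random average process and random walk in a space-time random environment in one dimension," *Comm. Math. Phys.*, vol. 266, 2006.

[11] F. Comets, T. Shiga, and N. Yoshida, "Directed polymers in a random environment: Path localization and strong disorder," *Bernoulli*, vol. 9, 2003.

[12] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Math.*, vol. 6, 1993.

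[13] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures Algorithms*, vol. 24, 2004.

[14] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

[15] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.

[16] S. Janson, "Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs," *Ann. Probab.*, vol. 16, 1988.
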